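# Sharp Leakage Thresholds for Stochastic Bandits, with Applications to User-Level Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the arms pulled by a stochastic bandit algorithm must reveal about its rewards. There are $K$ arms, rewards lie in $[0,1]$, and the horizon $T$ is known. Leakage is the Shannon capacity of the channel from rewards to arms. For every fixed $K\ge2$ and every fixed budget of $C$ nats, the minimax regret is $T^{\alpha_L}$ up to a factor $O(\sqrt{\ln T})$, where $\alpha_L=1/(2-2^{-L})$ and $L=\lfloor(e^C/K)^{1/(K-1)}\rfloor$. For $K\le\sqrt T$, regret $\widetilde O(\sqrt{KT})$ costs $(1+o(1))(K-1)\ln\ln\ln T$ nats, and the order-optimal problem-dependent bound costs $(1+o(1))(K-1)\ln\ln T$ nats.

We then transfer these thresholds to pure user-level $\epsilon$-differential privacy, with $n$ users who take turns and fixed $\epsilon\le1$. Suppose that $\epsilon n/K$ is fixed strictly between $\ln L$ and $\ln(L+1)$, and that $K\le T$ exceeds a large constant times $\ln T$. Then the minimax regret is $\widetilde\Theta(K^{1-\alpha_L}T^{\alpha_L})$. It is attained by sampling sets of arms from a truncated Gibbs posterior, while every algorithm that privatizes the arms separately has linear regret.

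## 1 INTRODUCTION

A stochastic bandit algorithm chooses one of $K$ arms in each of $T$ rounds and sees a random reward from that arm only. Its regret is the expected shortfall against always choosing the arm with the largest mean. To keep regret small, the algorithm must let past rewards steer its choices. Anyone who watches those choices therefore learns something about the rewards.

Work on private bandits mostly limits what the observer learns about a *single round*. That problem is well understood: Sajed and Sheffet [2019] and Hu and Hegde [2022] attain the optimal order of regret, and Azize et al. [2025] identify the constant for Bernoulli rewards. However, Hu and Hegde [2022] motivate privacy by an advertising system in which a user's preferences emerge as clicks *accumulate*. A guarantee for one round says little about this risk, and two questions remain. How much must a learner with small regret reveal in total? How many users does it need if it is to protect each user's entire history?

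To our knowledge, the best previous answer to the first question is due to Huang et al. [2026], who show that near-minimax regret requires $\Omega(K)$ bits. We find the whole trade-off, and it is a staircase. Define
$$\alpha_L=\frac1{2-2^{-L}}\quad(L\ge0),\qquad C_L=\ln K+(K-1)\ln L\quad(L\ge1).$$
The optimal regret exponent takes the values $1,\frac23,\frac47,\frac8{15},\dots$, and it drops to $\alpha_L$ exactly when the leakage budget reaches $C_L$.

An algorithm that is $\epsilon$-private for each of $n$ users leaks at most $\epsilon n$ nats. We show that, with enough arms, almost all of this allowance can be used. This requires a departure from the usual design, which privatizes each arm's statistics and then post-processes them. Hu and Hegde [2022] close by asking whether posterior sampling could itself supply privacy. In our setting, sampling a *set of arms* from a suitable posterior is near-optimal in a regime where the usual design has linear regret.

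**Contribution.** Our results are the following.

1. For every fixed number of arms and every fixed leakage budget, we determine the minimax regret up to $O(\sqrt{\ln T})$ (Theorem 5 and Corollary 8).
2. For $K\le\sqrt T$, we find the leakage needed for near-minimax regret and for problem-dependent regret, including the leading constants (Theorem 6 and Corollary 8).
3. For pure user-level privacy with fixed $\epsilon\le1$ and users who take turns, we locate the steps of the staircase at $\epsilon n/K=\ln2,\ln3,\dots$, provided that $K$ exceeds a large constant times $\ln T$ (Corollary 9). Corollary 10 treats every polylogarithmic $K$.
4. Every user-level private algorithm that privatizes the arms separately has worst-case regret at least $\frac T4e^{-\epsilon n/(K-1)}$ (Theorem 7).

## 2 PROBLEM DEFINITION AND BACKGROUND

### 2.1 STOCHASTIC MULTI-ARMED BANDITS

Let $T\ge K\ge2$. The reward vectors $X_t\in[0,1]^K$ are i.i.d. with mean vector $\mu$. In round $t$ the algorithm pulls an arm $J_t$ and observes that coordinate of $X_t$. It knows $T$ and may be randomized.

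Write $\mu^*=\max_j\mu_j$ and $\Delta_j=\mu^*-\mu_j$, and let $\Delta$ be the smallest positive gap. Let $O_j(t)$ count the pulls of arm $j$ in the first $t$ rounds. The *cost* of these rounds is $\sum_j\Delta_jO_j(t)$, and the regret $\mathcal R(t)$ is its expectation. The minimax regret of a class of algorithms is the smallest worst-case value of $\mathcal R(T)$ in the class. All our lower bounds use Bernoulli instances.

### 2.2 LEAKAGE AND DIFFERENTIAL PRIVACY

An algorithm is a channel from the reward table $\boldsymbol X=(X_1,\dots,X_T)$ to the arm sequence $\boldsymbol J=(J_1,\dots,J_T)$.

**Definition 1.** *The leakage of an algorithm is the supremum of the mutual information $I(\boldsymbol X;\boldsymbol J)$, in nats, over all distributions of $\boldsymbol X$.*

For privacy, each round belongs to one of $n$ users according to a fixed public schedule. The users *take turns* if the schedule is $1,\dots,n,1,\dots,n,\dots$. We assume $0<\epsilon\le1$ throughout.

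**Definition 2.** *An algorithm is user-level $\epsilon$-differentially private ($\epsilon$-DP) if $\mathbb P\{\boldsymbol J\in E\mid\boldsymbol X\}\le e^\epsilon\,\mathbb P\{\boldsymbol J\in E\mid\boldsymbol X'\}$ for every set $E$ and all tables $\boldsymbol X,\boldsymbol X'$ that differ only in the rounds of one user.*

**Remark.** The leakage thresholds do not depend on the details of Definition 1. Our lower bounds apply already to $I(\mu;\boldsymbol J)$ under a prior on the means. Our upper bounds apply even to the logarithm of the number of possible arm sequences.

### 2.3 RELATED WORK

Private stochastic bandits originate with Mishra and Thakurta [2015]. The optimal algorithms cited in Section 1 all compute a noisy statistic for each arm. Ou et al. [2024] and Hu et al. [2025] instead draw privacy from Gaussian posterior samples, and Luu [2026] determines the minimax regret under joint privacy up to logarithms. All of these works protect one round.

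User-level privacy has been studied for learning [Levy et al., 2021], continual mean estimation [George et al., 2022], and linear contextual bandits [Chowdhury and Zhou, 2022, Huang et al., 2023]. Ghazi et al. [2021] show that few users suffice when each has enough data to reach the same answer as the others, and we use this idea. In our problem, losing a constant factor in $\epsilon n$ can lose a power of $T$ in regret. We therefore need a selection mechanism with the exact leading constant.

The closest lower bound is that of Huang et al. [2026]. They recover a hidden set of good arms by thresholding pull counts, and deduce a trade-off between memory and batches. We take that decoding idea and apply it at many scales at once. Shufaro et al. [2024] relate regret to information about the *optimal arm*, which is at most $\ln K$ nats. The additional leakage studied here concerns the sub-optimal arms.

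The exponents $\alpha_L$ are familiar from batched bandits [Perchet et al., 2016, Gao et al., 2019] and from switching budgets [Simchi-Levi and Xu, 2019]. Those lower bounds do not cover our setting, since an algorithm with small leakage may adapt and switch in every round.

## 3 ALGORITHMS AND ANALYSIS

Both algorithms eliminate arms in $L\ge1$ stages and then commit to one arm. They follow a grid $1=\gamma_0\ge\gamma_1\ge\dots\ge\gamma_L>0$. A run is *accurate* if every arm pulled in stage $i$ has gap at most $\gamma_{i-1}$, and the final arm has gap at most $\gamma_L$. Each stage uses fresh observations, and play stops at round $T$.

The first algorithm, Staged-SE, is the standard batched elimination rule [Perchet et al., 2016, Gao et al., 2019]. We include it because its leakage turns out to be optimal. The second, DP-Staged-PS, chooses the survivors privately by posterior sampling.

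**Notation.** $\widetilde O$ and $\widetilde\Theta$ hide a fixed power of $\ln T$, and $(x)_+=\max\{x,0\}$. Each algorithm has a scale $A$ such that stage $i$ lasts at most $A/\gamma_i^2$ rounds. We use two grids.

- The *minimax grid* is $\gamma_i=x^{-(1-2^{-i})}$, where $x=\max\{1,T/A\}^{\alpha_L}$.
- The *geometric grid* with ratio $\rho\ge2$ is $\gamma_i=\rho^{-i}$, with $L=\lceil\ln T/(2\ln\rho)\rceil$.

### 3.1 STAGED-SE

#### 3.1.1 Algorithm

Let $\Lambda=\ln(2KLT)$ and $A=9K\Lambda$.

**Algorithm 1** Staged-SE

1. Make all arms active.
2. In stage $i=1,\dots,L$, pull each active arm $\lceil8\Lambda/\gamma_i^2\rceil$ times, in index order.
3. After a stage $i<L$, keep the arms whose empirical mean in that stage is within $\gamma_i/2$ of the largest.
4. After stage $L$, commit to an active arm with the largest empirical mean.

#### 3.1.2 Analysis

**Theorem 1.** *The leakage of Algorithm 1 is at most $C_L$.*

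*Proof.* The arm sequence is determined by the final arm and, for every other arm, the stage after which it is dropped. There are at most $KL^{K-1}=e^{C_L}$ possibilities. □

**Theorem 2.** *With the minimax grid, Algorithm 1 has*
$$\mathcal R(T)\le(L+1)(9K\Lambda)^{1-\alpha_L}T^{\alpha_L}+1.$$
*With the geometric grid of ratio 2, it has $\mathcal R(T)=\sum_{j:\Delta_j>0}O(\ln T/\Delta_j)$, and $\mathcal R(t)=O(\sqrt{Kt\ln T})$ for every $t\le T$.*

The proof is in Appendix B.

### 3.2 DP-STAGED-PS

The elimination decisions trace a path in a tree with about $e^{C_L}$ nodes. We want to select this path privately, one step at a time, with $\epsilon n$ close to $C_L$.

#### 3.2.1 Algorithm

We first describe the subroutine SELECT. It is given a rooted tree with $M$ nodes whose leaves have depth $L$, a group of $\nu$ users, a list size $\ell$, and a parameter $\kappa\in(0,1/2]$. At each internal node that it visits, every user submits a list of at most $\ell$ children. Set
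$$\eta=\frac{\kappa\epsilon}{4L},\qquad\epsilon_1=(1-\kappa)\epsilon,\qquad r_0=\frac{\ln(\nu\ell+2)}\eta,\qquad\varphi(x)=(e^{\eta x}-1)_+,$$
$$\beta=\min\Big\{1,\ \sqrt{M/\epsilon}\;e^{-\epsilon_1(\nu-2r_0-1)/2}\Big\},\qquad q=\nu-r_0-\frac{\ln(1/\beta)}{\epsilon_1}.$$

**Subroutine** SELECT

1. With probability $\beta$, choose a uniformly random node, walk down to it, and halt there.
2. Otherwise, draw a secret tolerance $\tau$ once, equal to $r_0$ plus an exponential variable of rate $\epsilon_1$. Start at the root and repeat steps 3 and 4 until halting or reaching a leaf.
3. Let $c(y)$ be the number of lists that contain child $y$. Define the deficits $d(y)=q-c(y)$ and $d(\mathrm{halt})=\max_yc(y)-q$.
4. Sample one option, a child or "halt", with probability proportional to $\varphi(\tau-d(\cdot))$.

The definitions give
$$2\ln\beta\le\ln M+\ln\frac e\epsilon+\frac{8L\ln(\nu\ell+2)}\kappa-(1-\kappa)\epsilon\nu.\tag{1}$$

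Now suppose that the users take turns. The algorithm uses $D\le\min\{K,n\}$ blocks of arms. Let
$$s=\lceil K/D\rceil,\quad\nu=\lfloor n/D\rfloor,\quad\ell=4s^2,\quad\Lambda=\ln(2nsLT),\quad w_i=\frac{\gamma_i}{25s},\quad m_i=\Big\lceil\frac\Lambda{2w_i^2}\Big\rceil.$$
Its scale is $A=314\,ns^3\Lambda$.

**Algorithm 2** DP-Staged-PS

Split the arms into $D$ nonempty blocks of size at most $s$, and make all arms active. Give each block its own $\nu$ users and an independent copy of SELECT. For $i=1,\dots,L$, do the following.

1. Run $nsm_i$ rounds. Each user of a remaining block first pulls every active arm of that block $m_i$ times, in index order, and obtains empirical means $\widehat\mu_{u,j}$. In all other rounds, pull the active arm of lowest index and drop the reward.
2. User $u$ considers every multiple $\theta$ of $3w_i$ with $3w_i\le\max_j\widehat\mu_{u,j}-\theta\le11sw_i$. Let $S_u(\theta)=\{j:\widehat\mu_{u,j}>\theta\}$. If $i<L$, the user lists the pairs $(S_u(\theta),\theta)$. If $i=L$, the user lists the pairs $(\{j\},\theta)$ with $j\in S_u(\theta)$.
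3. In each remaining block $b$, one step of SELECT returns a pair $(S_b,\theta_b)$, and $S_b$ becomes the block's active set. If any copy halts instead, pull a fixed arm until the end.
4. Remove every block with $\theta_b<\max_{b'}\theta_{b'}-12sw_i$, together with its arms.

After stage $L$, commit to the active arm of lowest index.

In a block's tree, the children at stage $i$ are all pairs $(S,\theta)$ such that $S$ is a nonempty subset of the active set and $\theta$ is a multiple of $3w_i$ in $[-1,1]$. At stage $L$, the set $S$ is a singleton. When $D=1$, we omit step 4 and erase $\theta$ from the lists and the tree. In that case $M\le(L+1)e^{C_L}$.

**Remark.** (a) Each user considers at most $4s$ thresholds, so the lists have size at most $\ell$. (b) SELECT samples from the Gibbs posterior $e^{\eta c(y)}$ of McSherry and Talwar [2007], lowered by a constant and truncated at zero. (c) Reusing one secret threshold comes from the sparse vector technique [Dwork and Roth, 2014]. Short lists are exploited by Beimel et al. [2013], and mixing with a uniform output to obtain pure privacy is folklore. Our combination pays for $\ln M$ and for the failure probability only once along the whole path.

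#### 3.2.2 Analysis

**Theorem 3.** *When the users take turns, Algorithm 2 is user-level $\epsilon$-DP.*

*Proof.* Fix a reward table and pad it with zeros after round $T$. The stage boundaries are deterministic. Hence the list that a user would submit at any node is determined by that node and the user's own rewards.

Imagine running each copy of SELECT to completion on these lists, even if its block is removed. The terminal nodes of the copies are independent, and the arm sequence is a function of them. Changing one user's rewards changes only that user's lists, in at most one copy. By Lemma 12 in Appendix C, the probability of each terminal node of that copy changes by a factor of at most $e^\epsilon$. □

**Theorem 4.** *Suppose that the users take turns, and let $\beta$ be the largest value used by any block. With the minimax grid, Algorithm 2 has*
$$\mathcal R(T)\le(L+1)A^{1-\alpha_L}T^{\alpha_L}+1+3D\beta T.$$
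*With the geometric grid, it has $\mathcal R(T)\le(2A\rho^2+1)/\Delta+1+3D\beta T$.*

**Remark.** A single block needs the fewest users, but then $A$ is of order $nK^3\Lambda$. Blocks of logarithmic size reduce $A$ to $\widetilde O(n)$.

*Proof sketch of Theorem 4.* A block has at most $s$ means, so among $s+1$ well-spaced thresholds, one is far from all of them. All users list the same set at that threshold. SELECT then returns a pair from some user's list, and every such pair is safe to use. Appendix D gives the full proof. □

## 4 LOWER BOUNDS AND THRESHOLDS

### 4.1 LOWER BOUNDS

**Theorem 5.** *Let $L\ge0$ and $\kappa\in(0,1]$. If an algorithm has leakage at most $C_{L+1}-\kappa K$, then on some Bernoulli instance*
$$\mathcal R(T)\ge\frac{\kappa^4}{4\cdot10^4\ln^2(L+3)}\;K^{1-\alpha_L}T^{\alpha_L}.$$

*Proof sketch of Theorem 5.* Let $R$ be the worst-case regret. An arm with gap $g\gg R/T$ must be pulled about $1/g^2$ times, because it might be the best arm. A typical arm with gap $g$ is pulled at most about $R/(Kg)$ times. If $R$ is well below $K^{1-\alpha_L}T^{\alpha_L}$, there are $L+1$ gaps for which these ranges are disjoint. The pull counts then reveal the best arm and the gaps of almost all the others. Appendix E gives the full proof. □

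**Theorem 6.** *Fix $a\ge1$, let $K\le\sqrt T$, and let $T$ be sufficiently large. Suppose that*
$$\mathcal R(t)\le(\ln T)^a\big(K/\Delta+\sqrt{Kt}\big)$$
*for every $t\le T$ and every Bernoulli instance with a unique best arm. Then the leakage is at least $(K-1)(\ln\ln T-\ln\ln\ln T-O_a(1))$.*

**Remark.** Either term in the hypothesis is enough by itself. In particular, Theorem 6 applies to any algorithm with the regret guarantee of Lazy-DP-TS [Hu and Hegde, 2022] at a fixed privacy level.

To state the next result, call an algorithm *arm-wise private* if it has the following form. There are $K$ mechanisms with independent coins. Mechanism $j$ sees the observed rewards of arm $j$ and a public transcript, and it may append a message after each round. Arms are chosen from the transcript, possibly at random, and are appended to it. The whole transcript is user-level $\epsilon$-DP.

This class contains the algorithms of Sajed and Sheffet [2019], Hu and Hegde [2022], and Azize et al. [2025], under any recalibration that makes their noisy statistics user-level private.

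**Theorem 7.** *The following hold for any schedule of $n$ users and any user-level $\epsilon$-DP algorithm.*

*(a) Its leakage is at most $\epsilon n$.*

*(b) On some instance with $\Delta=1$, its regret is at least $\frac T4e^{-\epsilon\lceil n/2\rceil}$.*

*(c) If it is arm-wise private, then on some instance with $\Delta=1$ its regret is at least $\frac T4e^{-\epsilon n/(K-1)}$.*

Parts (a) and (b) are standard consequences of group privacy; see McGregor et al. [2010] for bounds of type (a). All three parts are proved in Appendix F.

### 4.2 THRESHOLDS

The corollaries below are proved in Appendix G.

**Corollary 8 (leakage).**

*(a) Fix $K\ge2$ and $C\ge0$, and let $L=\lfloor(e^C/K)^{1/(K-1)}\rfloor$. The minimax regret of algorithms with leakage at most $C$ is $\Omega(T^{\alpha_L})$ and $O(T^{\alpha_L}\sqrt{\ln T})$.*

*(b) For $K\le\sqrt T$, the least leakage that permits worst-case regret $\widetilde O(\sqrt{KT})$ is*
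$$\ln K+(K-1)\big(\ln\log_2\ln T+o(1)\big).$$

*(c) For $K\le\sqrt T$, the least leakage that permits regret $\sum_{j:\Delta_j>0}O(\ln T/\Delta_j)$ on all instances is $(1+o(1))(K-1)\ln\ln T$. The same holds for worst-case regret $\widetilde O(\sqrt{Kt})$ at all times $t\le T$.*

**Remark.** If the arms are determined by the algorithm's coins and $B$ memory snapshots of $W$ bits each, the leakage is at most $BW\ln2$. For $K\le\sqrt T$, near-minimax regret therefore requires $BW\ge(1-o(1))(K-1)\log_2\ln\ln T$.

**Corollary 9 (the private staircase).** *Fix $\epsilon\in(0,1]$, an integer $L\ge1$, and $\lambda\in(\ln L,\ln(L+1))$. There is a constant $K_0$ with the following property. If $K_0\ln T\le K\le T$ and $n=\lfloor\lambda K/\epsilon\rfloor$ users take turns, then the minimax regret under user-level $\epsilon$-DP is*
$$\Omega\big(K^{1-\alpha_L}T^{\alpha_L}\big)\quad\text{and}\quad O\big(K^{1-\alpha_L}T^{\alpha_L}\ln^2T\big).$$
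*Every arm-wise private algorithm has worst-case regret $\Omega(T)$. All constants depend only on $\epsilon$ and $\lambda$.*

For fixed $\alpha\in(1/2,1)$, let $L_\alpha$ be the least $L$ with $\alpha_L\le\alpha$. Define $C$ and $\Gamma$ by the following table.

| Regret target | $C$ | $\Gamma$ |
|---|---|---|
| $\widetilde O(T^\alpha)$ | $(K-1)\ln L_\alpha$ | $2(1-\alpha)\ln T$ |
| $\widetilde O(\sqrt T)$ | $(K-1)\ln\ln\ln T$ | $\ln T$ |
| $\widetilde O(1/\Delta)$ | $(K-1)\ln\ln T$ | $2\ln T$ |

**Corollary 10 (the number of users).** *Fix $\epsilon\in(0,1]$, $\zeta\in(0,1)$ and $a\ge1$. Let $2\le K\le(\ln T)^a$, and let $T$ be sufficiently large. In each row, the target is attainable under user-level $\epsilon$-DP with $\lceil(1+\zeta)(C+\Gamma)/\epsilon\rceil$ users who take turns. It is not attainable with at most $(1-\zeta)\max\{C,\Gamma\}/\epsilon$ users, under any schedule.*

The two bounds agree to first order whenever one of $C$ and $\Gamma$ is negligible against the other. Otherwise their leading terms differ by a factor of at most two.

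## 5 CONCLUSION

For a fixed number of arms, we have found the regret exponent at every fixed leakage budget. With enough arms, and users who take turns, the same thresholds govern pure user-level privacy. They cannot be reached by privatizing arms one at a time.

Several questions remain open. We do not determine the private exponent at $\epsilon n/K=\ln L$ exactly, the optimal dependence of the regret on a vanishing $\epsilon$, or the constant in Corollary 10 when $C$ and $\Gamma$ are comparable. Our posterior is also designed for privacy, so the results do not say that the ordinary Beta posterior is private.

## APPENDIX

The appendix has seven parts.

1. Appendix A: Useful facts and inequalities.
2. Appendix B: Proofs for Theorem 2.
3. Appendix C: Guarantees for SELECT.
4. Appendix D: Proofs for Theorem 4.
5. Appendix E: Proofs for Theorems 5 and 6.
6. Appendix F: Proofs for Theorem 7.
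7. Appendix G: Proofs for the corollaries.

## A USEFUL FACTS AND INEQUALITIES

**Fact 1 (Hoeffding).** *The average of $m$ independent variables in $[0,1]$ differs from its expectation by more than $w$ with probability at most $2e^{-2mw^2}$.*

**Fact 2 (Pinsker and the chain rule).** *Total variation distance is at most $\sqrt{\mathrm{KL}/2}$. If two Bernoulli instances $\mu,\mu'$ differ only in arm $j$, the KL divergence between their histories over $t$ rounds is $\mathbb E_\mu[O_j(t)]\,\mathrm{kl}(\mu_j,\mu'_j)$ [Lattimore and Szepesvári, 2020, Lemma 15.1].*

**Fact 3.** *For $0\le h\le g\le1/4$,*
$$\mathrm{kl}\big(\tfrac12-h,\tfrac12+g\big)\le2g\ln\frac{1+2g}{1-2g}\le16g^2,\qquad\mathrm{kl}\big(\tfrac12,\tfrac12+g\big)=-\tfrac12\ln(1-4g^2)\le4g^2.$$

**Fact 4 (Fano).** *Suppose that $V$ takes at most $m$ values, and that some function of $Y$ equals $V$ except with probability $x$. Then $H(V\mid Y)\le2\sqrt x+x\ln m$.*

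Fact 4 uses the bound $2\sqrt x$ on binary entropy. Its right side is increasing and concave in $x$.

## B PROOFS FOR THEOREM 2

**Lemma 11.** *Consider an accurate run in which stage $i$ lasts at most $A/\gamma_i^2$ rounds. With the minimax grid, its cost is at most $(L+1)A^{1-\alpha_L}T^{\alpha_L}$. With the geometric grid, the cost of its first $t$ rounds is at most*
$$\min\big\{(2A\rho^2+1)/\Delta,\ \ 4\rho\sqrt{At}+\sqrt t\big\}.$$

*Proof.* For the minimax grid we may assume $A\le T$, since otherwise the bound exceeds $T$. Stage $i$ costs at most $A\gamma_{i-1}/\gamma_i^2=Ax$. As $T=Ax^{2-2^{-L}}$, the final arm costs at most $T\gamma_L=Ax$. Finally, $Ax=A^{1-\alpha_L}T^{\alpha_L}$.

For the geometric grid, stage $i$ costs at most $\min\{A\rho^2/\gamma_{i-1},\,t\gamma_{i-1}\}$, and it costs nothing if $\gamma_{i-1}<\Delta$. Summing the geometric series gives both $2A\rho^2/\Delta$ and $4\rho\sqrt{At}$. The final arm $j$ has $\Delta_j\le\gamma_L\le T^{-1/2}$. Its cost is therefore at most $\sqrt t$, and at most $1/\Delta_j$ if $\Delta_j>0$. □

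*Proof of Theorem 2.* By Fact 1 and a union bound over at most $KL$ estimates, with probability at least $1-1/T$ every estimate in every stage $i$ has error at most $\gamma_i/4$. On this event a best arm survives each stage $i<L$, and every arm kept after stage $i$ has gap at most $\gamma_i$. So the run is accurate and Lemma 11 applies. The complementary event adds at most 1 to the regret.

For the sum over gaps, note that arm $j$ is pulled in stage $i$ only if $\Delta_j\le\gamma_{i-1}$. When $\rho=2$, it costs at most $36\Lambda/\gamma_{i-1}$ in that stage. Its total cost is thus at most $(72\Lambda+1)/\Delta_j$. □

## C GUARANTEES FOR SELECT

**Lemma 12.** *(a) Changing one user's lists, at any number of nodes, changes the probability of each terminal node of SELECT by a factor of at most $e^\epsilon$.*

*(b) Outside an event of probability at most $3\beta$ that depends only on the coins of SELECT, the following holds at every visited node. If some child is on all lists, SELECT moves to a child that is on at least one list.*

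*Proof.* Both claims are trivial if $\beta=1$, so assume $\beta<1$. The definitions of $\beta$ and $q$ give
$$e^{-\epsilon_1(\nu-q-r_0)}=\beta,\qquad e^{-\epsilon_1(q-1-r_0)}=\epsilon\beta/M.$$
Both numbers are less than 1, so
$$\mathbb P\{\tau>\nu-q\}=\beta,\qquad\mathbb P\{\tau>q-1\}=\epsilon\beta/M.\tag{2}$$

For (b), exclude step 1 of SELECT and the two events in (2). Then $\tau\le q$, so every child on no list has weight zero. If some child is on all lists, then $d(\mathrm{halt})=\nu-q\ge\tau$, so "halt" also has weight zero.

For (a), mark quantities after the change with a prime. Every deficit changes by at most 1. Fix $r\in[r_0,q-1]$ and an internal node. We compare tolerance $r$ before the change with tolerance $r+1$ after it.

Since $\varphi$ is nondecreasing, every option $y$ satisfies
$$\varphi(r-d(y))\le\varphi(r+1-d'(y)).\tag{3}$$
Let $Z$ and $Z'$ be the sums of the left and right sides over all options. The deficit of "halt" is minus the smallest deficit of a child, so some option has deficit at most zero. Hence $Z\ge\varphi(r_0)=\nu\ell+1$.

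Because $r+1\le q$, at most $\nu\ell+1$ options contribute to $Z'$. Also $\varphi(x+2)\le e^{2\eta}\varphi(x)+e^{2\eta}-1$ for all $x$. Therefore
$$Z'\le e^{2\eta}Z+(\nu\ell+1)(e^{2\eta}-1)\le(2e^{2\eta}-1)Z\le e^{4\eta}Z.\tag{4}$$

Let $Q(z\mid r)$ be the probability of terminating at $z$, given that step 2 is taken and $\tau=r$. A path involves at most $L$ draws, so (3) and (4) give
$$Q(z\mid r)\le e^{4\eta L}Q'(z\mid r+1).$$
The density of $\tau$ at $r$ is $e^{\epsilon_1}$ times its density at $r+1$, and $\epsilon_1+4\eta L=\epsilon$. Integrating over $r\le q-1$ and using (2) for the rest, we obtain $Q(z)\le e^\epsilon Q'(z)+\epsilon\beta/M$. Including step 1 gives
$$(1-\beta)Q(z)+\frac\beta M\le e^\epsilon(1-\beta)Q'(z)+(1+\epsilon)\frac\beta M\le e^\epsilon\Big[(1-\beta)Q'(z)+\frac\beta M\Big].\qquad\square$$

## D PROOFS FOR THEOREM 4

Stage $i$ lasts $nsm_i\le A/\gamma_i^2$ rounds. Its pulls are fixed at its start, and there are at most $nsL$ estimates in total. By Fact 1, with probability at least $1-1/T$ every estimate in every stage $i$ has error at most $w_i$.

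Assume this, and exclude the event of Lemma 12(b) for each block. The excluded events add at most $1+3D\beta T$ to the regret. By Lemma 11, it remains to show that the run is accurate.

We argue by induction over completed stages. Suppose that a best arm is active at the start of stage $i$. Write $w=w_i$, and let $\mu_b^*$ be the largest active mean in block $b$.

*The lists in a block share an element.* Each user's largest estimate is within $w$ of $\mu_b^*$. Thus every user considers all multiples of $3w$ in
$$[\mu_b^*+w-11sw,\ \mu_b^*-4w].$$
This interval has length $(11s-5)w\ge3(s+1)w$, so it contains at least $s+1$ such multiples. Each mean is within $w$ of at most one of them. Hence one multiple $\theta$ is at distance more than $w$ from every active mean in the block.

For this threshold, $S_u(\theta)$ is the set of active arms of the block with $\mu_j>\theta$. This set is nonempty and is the same for all users. So the lists share an element, and SELECT returns a pair $(S_b,\theta_b)$ from some user's list. If $D=1$, let $\theta_b$ be a threshold that produced the returned set.

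*Every listed pair is safe.* The definition of the lists gives
$$\mu_b^*-12sw\le\theta_b<\mu_b^*,\qquad\mu_j>\theta_b-w\quad\text{for all }j\in S_b.$$
Consequently $\mu^*-12sw\le\max_b\theta_b<\mu^*$. Every arm that remains active therefore has mean greater than $\mu^*-24sw-w\ge\mu^*-\gamma_i$.

The block containing a best arm is not removed, since its threshold is at least $\mu^*-12sw$. Moreover, each user of that block estimates the best arm within $2w$ of that user's largest estimate. The arm therefore belongs to every $S_u(\theta)$, and it stays active if $i<L$. This completes the induction. □

## E PROOFS FOR THEOREMS 5 AND 6

Both proofs use the fact that an arm with a small gap cannot be abandoned early.

**Lemma 13.** *Let $\mu$ be a Bernoulli instance with $\mu^*=1/2$ and $\Delta_j\le g\le1/4$. Let $\mu'$ be obtained by raising $\mu_j$ to $1/2+g$. If $N=p^2/(8g^2)\le t/2$, then*
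$$\mathbb P_\mu\{O_j(t)\le N\}\le p+\frac{2\mathcal R_{\mu'}(t)}{gt}.$$

*Proof.* Under $\mu'$, the event costs at least $gt/2$. Markov's inequality bounds its probability by $2\mathcal R_{\mu'}(t)/(gt)$.

Generate the rewards of each arm in the order in which that arm is pulled. The event is then determined by the algorithm's coins, the other arms' rewards, and the first $\lfloor N\rfloor$ rewards of arm $j$. By Facts 2 and 3, its probabilities under $\mu$ and $\mu'$ differ by at most $\sqrt{8g^2N}=p$. □

*Proof of Theorem 5.* Define, for $0\le i\le L$,
$$p=\frac{\kappa^2}{100\ln(L+3)},\quad y=\Big(\frac{4p^2K}T\Big)^{\alpha_L},\quad R=\frac{p^3K}{2y},\quad g_i=\frac{y^{1-2^{-i}}}4,\quad N_i=\frac{p^2}{8g_i^2}.$$
Since $y<1$, the gaps $g_i$ decrease from $g_0=1/4$, and the counts $N_i$ increase. Direct substitution gives
$$g_iN_{i+1}=\frac R{pK}\quad(i<L),\qquad\frac{2R}{Tg_L}=p,\qquad N_L\le\frac T{2K}.\tag{5}$$
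As $\alpha_L\ge1/2$, we also have $R\ge\frac{p^2}4K^{1-\alpha_L}T^{\alpha_L}$, which is the bound in the theorem. Suppose that the regret is at most $R$ on every Bernoulli instance. We show that the leakage exceeds $C_{L+1}-\kappa K$.

*The prior.* Choose an arm $W$ uniformly and give it mean $1/2$. Give each other arm $j$ an independent uniform class $V_j\in\{0,\dots,L\}$ and mean $1/2-g_{V_j}$. Let $V$ list these $K-1$ classes in index order. Then $H(W,V)=C_{L+1}$.

*Decoding the best arm.* Let $\widehat W$ be a most-pulled arm. If $\widehat W\ne W$, the cost is at least $g_LT/2$. By (5), this has probability at most $p$.

*Decoding the classes.* Let $\widehat V_j$ be the number of $i\in\{1,\dots,L\}$ with $O_j(T)>N_i$. If $\widehat V_j<V_j$, then $O_j(T)\le N_{V_j}$. By Lemma 13 and (5), this has probability at most $2p$.

If $\widehat V_j>V_j$, then arm $j$ costs more than $g_{V_j}N_{V_j+1}=R/(pK)$. The expected number of such arms is at most $pK\le2p(K-1)$. So the average error probability over the $K-1$ classes is at most $4p$.

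*Counting information.* Subadditivity of entropy, Fact 4 and concavity give
$$\begin{aligned}H(W,V\mid\boldsymbol J)&=H(W\mid\boldsymbol J)+H(V\mid W,\boldsymbol J)\\&\le2\sqrt p+p\ln K+(K-1)\big(4\sqrt p+4p\ln(L+1)\big)\\&\le K\big(4\sqrt p+p+4p\ln(L+1)\big)<\kappa K.\end{aligned}$$
By data processing, $I(\boldsymbol X;\boldsymbol J)\ge I(W,V;\boldsymbol J)>C_{L+1}-\kappa K$. □

*Proof of Theorem 6.* Here we read the pull counts at a sequence of intermediate times. Define
$$B=(\ln T)^a,\quad p=(\ln T)^{-3},\quad z=\frac{4B}p,\quad\rho=\frac{8z^2}{p^4},\quad L+1=\Big\lfloor\frac{\ln(T/K)}{2\ln\rho}\Big\rfloor,$$
$$g_i=\frac{\rho^{-i}}4,\qquad N_i=\frac{p^2}{8g_i^2},\qquad t_i=\Big\lceil\frac{z^2K}{g_i^2}\Big\rceil.$$
Then $L+1=\Theta_a(\ln T/\ln\ln T)$. For $i\le L$ we have
$$2N_i\le t_i\le2z^2K/g_i^2\le K\rho^{2L+2}\le T.$$

Fix $\lceil pK\rceil$ *reference* arms with mean $1/2$. Give each of the remaining $K'\ge(1-2p)(K-1)$ arms an independent uniform class $V_j\in\{0,\dots,L\}$ and mean $1/2-g_{V_j}$. For each $i\in\{1,\dots,L\}$, guess that $V_j\ge i$ exactly when $O_j(t_i)>N_i$. We bound the number of wrong guesses for a fixed instance and a fixed $i$.

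*Arms with $V_j\ge i$.* Apply Lemma 13 with $g=g_i$ and $t=t_i$. The alternative has a unique best arm and smallest gap $g_i$. The hypothesis therefore bounds the probability of a wrong guess by $p+2B(z^{-2}+z^{-1})\le2p$.

*Arms with $V_j<i$.* Let $Y\le K$ count the wrong guesses among these arms. Some reference arm has at most $t_i/(pK)$ expected pulls by time $t_i$. Form $\mu'$ by raising its mean by $g=p^2g_i/(2z)$.

By Facts 2 and 3, the divergence between the two histories up to $t_i$ is at most $4g^2t_i/(pK)\le2p^3$. Their total variation distance is thus at most $p$. The instance $\mu'$ has a unique best arm and all its positive gaps are at least $g$, so
$$\mathcal R_{\mu'}(t_i)\le B\big(K/g+\sqrt{Kt_i}\big)\le\frac{4BzK}{p^2g_i}=\frac{z^2K}{pg_i}.$$
Each arm counted by $Y$ costs more than $g_{i-1}N_i=\rho p^2/(8g_i)$ under $\mu'$. Hence $\mathbb E_{\mu'}Y\le pK$, and so $\mathbb E_\mu Y\le2pK$.

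Each level thus produces at most $4pK$ wrong guesses in expectation. A class is determined by its $L$ guesses, so the average probability of decoding a class wrongly is at most $4pLK/K'=O(\ln^{-2}T)$. Fact 4 gives
$$I(V;\boldsymbol J)\ge K'\big(\ln(L+1)-o(1)\big)\ge(K-1)\big(\ln\ln T-\ln\ln\ln T-O_a(1)\big).\qquad\square$$

## F PROOFS FOR THEOREM 7

Let $\boldsymbol X^0$ be the all-zero table. Let $\boldsymbol X^j$ be the table in which arm $j$ always pays 1 and all other arms pay 0. Each $\boldsymbol X^j$ with $j\ge1$ is a deterministic instance with $\Delta=1$.

(a) Any two tables differ in at most $n$ users. For any distribution of tables, we therefore have $\mathbb P\{\boldsymbol J=o\mid\boldsymbol X\}\le e^{\epsilon n}\,\mathbb P\{\boldsymbol J=o\}$. Taking logarithms and expectations proves the claim.

(b) Give $\lfloor n/2\rfloor$ users their rewards from $\boldsymbol X^1$, and the others their rewards from $\boldsymbol X^2$. On this table, some $j\in\{1,2\}$ has $O_j(T)\le T/2$ with probability at least $1/2$. On $\boldsymbol X^j$, the same event has probability at least $\frac12e^{-\epsilon\lceil n/2\rceil}$ and costs at least $T/2$.

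(c) We use only the finitely many binary tables. The mechanisms have independent coins, and each sees one column of the table. Hence the probability, or density, of a transcript $o$ factors as
$$P(o\mid\boldsymbol X)=f_0(o)\prod_{j=1}^Kf_j(o,\boldsymbol X_{\cdot j}),$$
where $\boldsymbol X_{\cdot j}$ is the column of arm $j$. Fix $o$ with $P(o\mid\boldsymbol X^0)>0$. Outside a null set, privacy makes all factors positive and holds pointwise at $o$.

Let $\mathbf 1_u$ be the column that equals 1 exactly in the rounds of users $1,\dots,u$. Define
$$h_{j,u}=\big(\ln f_j(o,\mathbf 1_{u-1})-\ln f_j(o,\mathbf 1_u)\big)_+.$$
Start from the table whose columns all equal $\mathbf 1_{u-1}$, and replace column $j$ by $\mathbf 1_u$ whenever $h_{j,u}>0$. Only user $u$ is affected, so privacy gives $\sum_jh_{j,u}\le\epsilon$. With $h_j=\sum_uh_{j,u}$, we obtain
$$\sum_jh_j\le\epsilon n,\qquad P(o\mid\boldsymbol X^j)\ge e^{-h_j}P(o\mid\boldsymbol X^0).$$

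In every transcript, there are $K-1$ arms that are each pulled at most $T/2$ times. By convexity, the sum of $e^{-h_j}$ over these arms is at least $(K-1)e^{-\epsilon n/(K-1)}$. Integrating over $o$, the regrets on $\boldsymbol X^1,\dots,\boldsymbol X^K$ sum to at least $\frac T2(K-1)e^{-\epsilon n/(K-1)}$. Dividing by $K$ proves the claim. □

## G PROOFS FOR THE COROLLARIES

We use the inequalities $2^{-L-2}\le\alpha_L-\frac12\le2^{-L-1}$.

*Proof of Corollary 8.* (a) By the definition of $L$, we have $C<C_{L+1}$, and $C_L\le C$ if $L\ge1$. Theorem 5 with $\kappa=\min\{1,(C_{L+1}-C)/K\}$ gives the lower bound. Theorems 1 and 2 give the upper bound when $L\ge1$. When $L=0$, pull a fixed arm.

(b) For the upper bound, take $L=\lceil\log_2\ln T\rceil$ in Theorems 1 and 2. Then $T^{\alpha_L-1/2}\le\sqrt e$.

For the lower bound, take $L=\lfloor\log_2\ln T-2\log_2\ln\ln T\rfloor$ and $\kappa=1/\ln T$. Since $K\le\sqrt T$,
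$$(T/K)^{\alpha_L-1/2}\ge\exp\big((\ln\ln T)^2/8\big).$$
This exceeds every fixed power of $\ln T$. Theorem 5 therefore forces leakage greater than $C_{L+1}-K/\ln T$, which has the stated form.

(c) Use Theorems 1 and 2 with the geometric grid of ratio 2 for the upper bound. The lower bound is Theorem 6, since $\mathcal R(t)\le\mathcal R(T)$. □

*Proof of Corollary 9.* Take $K_0$ large enough that $K\ge L+1$, so that $C_{L+1}\ge K\ln(L+1)$. By Theorem 7(a), the leakage is at most $\lambda K$. Theorem 5 with $\kappa=\ln(L+1)-\lambda$ gives the lower bound. Theorem 7(c) gives regret at least $Te^{-2\lambda}/4$ for arm-wise private algorithms.

For the upper bound, choose $\kappa\in(0,1/2]$ such that $\sigma=(1-\kappa)\lambda-\ln L$ is positive. Run Algorithm 2 with the minimax grid and $D=\lfloor K/(K_0\ln T)\rfloor$. For large $K_0$, this satisfies $1\le D\le\min\{K,n\}$.

The grid has $\gamma_i\ge1/T$, so each stage has at most $1/w_i\le25T^2$ thresholds. Therefore
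$$M\le(L+1)\,sL^{s-1}(25T^2)^L.$$
We also have $s-1\le K/D$ and $\epsilon\nu\ge\lambda K/D-1$. Substituting in (1) gives
$$2\ln\beta\le-\sigma K/D+O(\ln T)\le-\sigma K_0\ln T+O(\ln T).$$
The hidden constant does not depend on $K_0$, because $s\le T$ and $\nu\le\lambda T/\epsilon$. So $\beta\le T^{-2}$ once $K_0$ is large. Finally, $s=O(\ln T)$ and $A=O(K\ln^4T)$, and Theorems 3 and 4 give the claim. □

*Proof of Corollary 10.* For the upper bounds, run Algorithm 2 with $D=1$ and $\kappa=\zeta/4$. Both $n$ and $A$ are polylogarithmic in $T$. Choose the grids as follows.

- In the first row, use the minimax grid with $L=L_\alpha$.
- In the second row, use the minimax grid with $L=\lceil\log_2\ln T\rceil$.
- In the third row, use the geometric grid with $\rho=(\ln T)^h$ for a large constant $h$.

In each case, $(K-1)\ln L\le(1+o(1))C$. Since $M\le(L+1)e^{C_L}$ and $(1-\kappa)(1+\zeta)\ge1+\zeta/2$, inequality (1) gives
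$$2\ln\beta\le(1+o(1))C+O(L\ln\ln T)-(1+\zeta/2)(C+\Gamma).$$
The middle term is $o(\ln T)$ in the first two rows. In the third row it is $O(h^{-1}\ln T+\ln\ln T)$, with a constant independent of $h$. So it is at most $\zeta\Gamma/2$ when $h$ and $T$ are large. Hence $\beta\le e^{-\Gamma/2}$, and Theorem 4 gives each target.

For the lower bounds, suppose first that $\epsilon n\le(1-\zeta)\Gamma$. Theorem 7(b) gives regret $\Omega(Te^{-(1-\zeta)\Gamma/2})$ on an instance with $\Delta=1$. This exceeds the target by a power of $T$.

Otherwise $C>0$ and $\epsilon n\le(1-\zeta)C$, so Theorem 7(a) bounds the leakage by $(1-\zeta)C$. In the first row, this contradicts Theorem 5 with $L=L_\alpha-1$ and $\kappa=1/\ln T$, because $\alpha_{L_\alpha-1}>\alpha$. In the second row it contradicts Corollary 8(b), and in the third it contradicts Theorem 6. □
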